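# Quenched lattice QCD at strong coupling and the vanishing onset for massless staggered quarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that strongly coupled quenched lattice QCD with massless staggered quarks has a positive zero-temperature quark density at every chemical potential $\mu>0$. The proof covers $U(N)$ and nontrivial $SU(N)$ with $N$ odd, in any dimension $d\ge2$, provided the pure gauge measure satisfies a weak mixing condition. For four-dimensional $SU(3)$ this condition holds when $|\beta|<1/18$; at larger $\beta$ we have to assume it. Under the same hypotheses, a positive fraction of the Dirac eigenvalues leaves the imaginary axis. The onset and the pion mass also tend to zero with the quark mass, along a set of masses of density one.

## I. Introduction

At zero temperature a chemical potential should do nothing until it can pay for a baryon. One therefore expects the quark density of QCD to vanish below a threshold $\mu_c$ of about a third of the nucleon mass. Quenched simulations disagree. They find a threshold near half the pion mass, which extrapolates to $\mu_c=0$ for massless quarks, both in the scaling region and at infinite coupling [1–3].

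Stephanov [4] explained this with a random matrix model, in which the quenched limit contains conjugate quarks and $\mu_c=0$. His model has neither space nor confinement, and he left open whether confinement changes the answer. It had been suggested that it might, once the ensemble and the volume are large enough [2]. The early onset has also been derived from the spectrum of the transfer matrix [5,6], from the chiral Lagrangian [7] and from exactly solvable matrix models [8]. These derivations assume a light pion or replace the gauge theory by a model. Rigorous results exist for non-Hermitian polynomials in Gaussian matrices [9], and for the unquenched lattice theory at large $\mu$ [10]. We know of no proof that $\mu_c=0$ in quenched lattice QCD with three colors.

The question is close to Anderson localization, because $\mu$ is an imaginary vector potential [11]. In one dimension the free energy stays flat until $\mu$ reaches a Lyapunov exponent [12]. For periodic operators its flat pieces are the facets of a Ronkin function [13]. Chiral wires with an odd number of channels have a zero Lyapunov exponent [14], and average symmetries are expected to obstruct localization more generally [15]. But one extended channel carries no density in an infinite volume. Moreover, the usual a priori bounds on the resolvent are unavailable at zero mass.

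In this paper we overcome both difficulties. A random diagonal rescaling controls the small singular values of the Dirac matrix. With its help we show that a zero density would force the massless quark to be localized. A parity argument then excludes localization when the number of colors is odd.

## II. The quenched free energy

Let $d\ge2$, and let the gauge group be $U(N)$, or $SU(N)$ with $N\ge2$. The links $U_{xy}=U_{yx}^{-1}$ have the Wilson weight $\exp\{(\beta/N)\sum_p\mathrm{Re\,tr}\,U_p\}$. Put $\Lambda_L=[-L,L]^d\cap\mathbb Z^d$. We assume throughout:

**(M)** Let $P_L^\omega$ be the law of the links in $\Lambda_L$ when all links outside $\Lambda_{2L}$ are fixed to $\omega$. Then $\sup_{\omega,\omega'}\|P_L^\omega-P_L^{\omega'}\|_{\rm TV}\to0$ as $L\to\infty$.

A link interacts with $6(d-1)$ others. Changing one of them changes its conditional law by at most $|\beta|$ in total variation. Dobrushin's comparison theorem [16] therefore gives (M) whenever $6(d-1)|\beta|<1$.

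Under (M) there is a unique Gibbs state $P$. It is mixing, it has all the lattice symmetries, and it is the limit of the measures on large tori. Brackets denote averages, and $C,c$ denote positive constants independent of all lengths.

The staggered Dirac matrix is
$$
D_{x,x+e_\nu}=(-1)^{x_1+\dots+x_{\nu-1}}U_{x,x+e_\nu},\qquad D_{yx}=-D_{xy}^\dagger .
$$
Translations by $2\mathbb Z^d$ preserve its law. The other lattice symmetries preserve it up to conjugation by a diagonal matrix of signs.

For $b\in\mathbb R^d$ let $D(b)_{xy}=e^{b\cdot(y-x)}D_{xy}$. The chemical potential corresponds to $b=\mu e_d$. On the periodic lattice of even side $R\ge4$ define
$$
F_R(m,\mu)=R^{-d}\big\langle\ln|\det(m+D(\mu e_d))|\big\rangle,\qquad F=\limsup_{R\to\infty}F_R .
$$
The quenched density is $\partial F/\partial\mu$, and the onset is
$$
\mu_c(m)=\inf\{\mu>0:F(m,\mu)>F(m,0)\}.
$$
For $m>0$ let $G=(m+D)^{-1}$ on $\mathbb Z^d$. The pion mass $m_\pi(m)$ is the supremum of those $\kappa$ for which $\sum_xe^{\kappa|x_d|}\langle\|G(0,x)\|^2\rangle$ is finite. Here $\|\cdot\|$ is the Hilbert–Schmidt norm.

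**Theorem.** *Assume (M), and let $N$ be odd.*

*(a) $F_R(0,\mu)$ converges to an even convex function of $\mu$, and $F(0,\mu)>F(0,0)$ for all $\mu\ne0$. Thus both one-sided densities are positive at every $\mu>0$, and $\mu_c(0)=0$.*

*(b) For each $\mu>0$ there is $\delta>0$ such that, for large $R$, the matrix $D(\mu e_d)$ has on average at least $\delta R^d$ eigenvalues with $|\mathrm{Re}\,z|\ge\delta$.*

*(c) For each $\mu>0$, the inequalities $m_\pi(m)/2\le\mu_c(m)\le\mu$ hold for all $m\in(0,\epsilon)$ outside a set of measure $O(\epsilon/\ln(1/\epsilon))$, as $\epsilon\to0$.*

The parity of $N$ is not used until Sec. VI.

Let $A(b)$ be the block of $D(b)$ with rows on even sites and columns on odd sites, and put $A=A(0)$. Then
$$
|\det D(b)|=|\det A(b)|\,|\det A(-b)|. \tag{1}
$$
For a matrix $B$ with finitely many rows, write $\mathrm{vol}\,B=\det(BB^\dagger)^{1/2}$. Its square is the sum of the squared moduli of the maximal minors. It is submultiplicative when the rows are split into groups. We write $B_X$ for the rows of $B$ at the sites of $X$.

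Let $X$ be the set of even sites of a cube $\Lambda$, and put
$$
f_\Lambda(b)=|X|^{-1}\ln\mathrm{vol}\,A(b)_X .
$$
The expansion in minors shows that $f_\Lambda$ is convex. For a unit lattice vector $e$, the minor on the columns $X+e$ is block triangular when sites are ordered by $x\cdot e$. Its diagonal blocks are $e^{b\cdot e}$ times unitaries. Together with Hadamard's inequality, this gives
$$
N|b|_\infty\le f_\Lambda(b)\le N|b|_\infty+\tfrac N2\ln 2d. \tag{2}
$$
By convexity, $f_\Lambda$ is then $N$-Lipschitz in the norm $|\cdot|_\infty$.

Pack a cube of side $l'$ with translates of a cube of side $l$ by a sublattice of $2\mathbb Z^d$. This can be done leaving a fraction $O(1/l+l/l')$ of the sites uncovered. Up to an error of that order, $f_\Lambda$ for the large cube is at most its average over the small ones.

It follows that $\langle f_\Lambda(b)\rangle$ has a limit $f(b)$ as the side grows. The ergodic theorem gives $(f_{\Lambda_L}-f)_+\to0$ in $L^1$. Hence $f_{\Lambda_L}\to f$ in probability, locally uniformly in $b$. The function $f$ is convex, obeys (2), and has the symmetries of the cube. In particular, it is minimal at $b=0$. The same packing on the torus gives
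$$
\limsup_{R\to\infty}\,2R^{-d}\langle\ln|\det A(b)|\rangle\le f(b). \tag{3}
$$

## III. The rescaled Dirac matrix

Fix $b$. On the torus, $\det A(b)$ is real analytic in the links. For diagonal links it factors into $N$ polynomials. None of these vanishes identically, since different perfect matchings give different monomials. So $K=A(b)^{-1}$ exists almost surely.

Lift the torus to $\mathbb Z^d$ and define
$$
h(y)=b\cdot y+\ln\|K(y,\cdot)\|\quad(y\text{ odd}),\qquad
h(x)=\max_{y\sim x}h(y)\quad(x\text{ even}). \tag{4}
$$
For any function $p$ on the sites, put $A_p=e^{-p}Ae^{p}$. The matrix $A_h$ is periodic, so it is also a matrix on the torus. Its blocks are unitaries multiplied by numbers of modulus at most one.

**Lemma 1.** *There is $\alpha\in(0,1)$ with the following property. Let $B$ be $A_h$ on the torus, its rows in a cube of side at most $R/2$, or the adjoint of its columns in such a cube. If the torus or cube has $n$ sites, then the singular values $\sigma$ of $B$ satisfy*
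$$
\langle\#\{\sigma<t\}\rangle\le Cn\,t^\alpha\qquad(t>0). \tag{5}
$$

*Proof.* We first bound a fractional moment, as in [17]:
$$
\langle\|A_h^{-1}(y,x)\|^s\rangle\le C\quad\text{for all }x,y,\qquad s=1/(4N). \tag{6}
$$
Put $S=K(y,x)$ and $S'=A(b)_{xy'}K(y',\cdot)$. By (4), the norm in (6) is the maximum over $y'\sim x$ of $\|S\|\,\|S'\|/\|K(y,\cdot)\|$.

The link $U_{xy'}$ occurs in $A(b)$ exactly once. Under $U_{xy'}\to e^{tT}U_{xy'}$, therefore,
$$
\dot K(y,\cdot)=-STS'.
$$
For an orthonormal basis of $su(N)$,
$$
\sum_T\|STS'\|^2=\|S\|^2\|S'\|^2-N^{-1}\|SS'\|^2\ge\tfrac12\|S\|^2\|S'\|^2 .
$$
For $u(N)$ the subtracted term is absent. At the cost of a constant, we may pass to a basis whose elements have eigenvalues in $\{0,\pm i\}$. It remains to bound the $s$-th moment of $\|\dot K(y,\cdot)\|/\|K(y,\cdot)\|$ for each such $T$.

By Cramer's rule, $K(y,\cdot)$ is a vector trigonometric polynomial in $t$ divided by a scalar one. Both have degree at most $N$. Every nonzero polynomial $q$ of either kind satisfies
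$$
\int_0^{2\pi}(\|\dot q\|/\|q\|)^s\,dt\le C.
$$
Indeed, $\|\dot q\|\le N\max\|q\|$ by Bernstein's inequality. Project $q$ onto its direction at the maximum, and factor the result into at most $2N$ linear factors in $e^{it}$. Hölder's inequality gives the bound, because $2Ns=1/2$.

The conditional density of one link with respect to Haar measure is bounded. Haar invariance now proves (6).

Let $X$ be a set of even sites and $X^+$ the set of its neighbors. The $X^+\times X$ block of $A_h^{-1}$ is a right inverse of $(A_h)_X$. By (6), the probability that $(A_h)_X$ has a singular value below $t$ is at most $C|X|^2t^s$.

Cut the torus or cube into pieces of side at most $r$ by deleting layers of thickness two. Delete nothing if its side is already at most $r$. This removes at most $Cn/r$ rows, and rows in different pieces are orthogonal. By interlacing, the left side of (5) is at most $Cn(r^{-1}+r^{2d}t^s)$. For $t\le1$ take $\alpha=s/(2d+1)$ and $r=\lceil t^{-\alpha}\rceil$. The case $t>1$ is trivial, and columns are treated in the same way. ∎

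Define $\Delta_\lambda(B)=\frac12\sum_\sigma\ln(1+\lambda^2/\sigma^2)$. Integration of (5) gives
$$
\langle\Delta_\lambda(B)\rangle\le Cn\lambda^\alpha,\qquad
\Big\langle\sum_\sigma\sigma^{-\alpha/2}\Big\rangle\le Cn. \tag{7}
$$

For even $x$, let $\bar p(x)$ be the mean of $p$ over the neighbors of $x$, and put
$$
V_x(p)=\max_{y\sim x}p(y)-\bar p(x).
$$
This functional is sublinear, and the oscillation of $p$ over the neighbors of $x$ is at most $2d\,V_x(p)$. On the torus,
$$
\ln|\det A(b)|=\ln|\det A_h|+N\sum_xV_x(h). \tag{8}
$$
The left side is at most $CR^d$. By (7), the first term on the right has mean at least $-CR^d$. Thus $\langle V_x(h)\rangle\le C$.

We may therefore subtract $h(0)$ from $h$ and take a subsequential weak limit of $(U,h)$ as $R\to\infty$. We call the result a *potential for $b$*. Its gauge field has law $P$. Its increments are integrable and, jointly with $U$, stationary under $2\mathbb Z^d$. By lower semicontinuity, (5) and (7) hold for it in every cube.

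**Lemma 2.** *A potential has an integrable random slope $a$ such that, in probability,*
$$
L^{-1}\max_{x\in\Lambda_L}|h(x)-a\cdot x|\to0 .
$$
*Moreover, $\langle h(x)\rangle-\langle a\rangle\cdot x$ is $2\mathbb Z^d$-periodic.*

*Proof.* By the ergodic theorem, $h(2ne_\nu)/(2n)$ converges in $L^1$ to a limit $a_\nu$. Moving the starting point changes the increment by a quantity bounded in $L^1$. So $a$ is invariant under $2\mathbb Z^d$, and the last assertion follows.

Put $w=h-a\cdot x$. Moving along one axis at a time gives $\langle|w(x)|\rangle=o(|x|)$. Hence
$$
L^{-d-1}\sum_{\Lambda_{2L}}|w|\to0\quad\text{in probability}. \tag{9}
$$
We improve this to a uniform bound by De Giorgi's iteration for quasi-minima [18]. By (4), it is enough to treat odd sites.

Let $Q=L^{-d}\sum\sigma^{-\alpha/2}$, summed over the singular values of both the row and the column matrix of $A_h$ in $\Lambda_{3L}$. By (7), we may restrict to an event of probability close to one on which $Q$ and $|a|$ are bounded. Constants in this proof may depend on that bound.

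By interlacing and Jensen's inequality, any $j$ of these rows, or any $j$ of these columns, satisfy
$$
-\ln\mathrm{vol}\le\frac{2j}{\alpha}\ln\frac{QL^d}{j}\le CL^d(j/L^d)^{1-1/(2d)}. \tag{10}
$$

Let $u$ have one sign and be supported on $k$ odd sites of $\Lambda_{2L}$. Put $\hat h=h-u$ on odd sites, and extend $\hat h$ to even sites by the maximum, as in (4). Then $A_h=e^{\hat h-h}A_{\hat h}e^{u}$, and $A_{\hat h}$ has bounded blocks.

If $u\ge0$, take the rows adjacent to the support of $u$. If $u\le0$, take the columns in that support. In both cases the expansion in minors gives
$$
\ln\mathrm{vol}\le Ck-N\sum_{x\ \rm even}(h-\hat h)(x)+N\sum_yu(y)
=Ck-N\sum_x[V_x(h)-V_x(h-u)].
$$
At most $2dk$ terms of the last sum are nonzero. Replacing $h$ by $w$ changes each of them by at most $2|a|_\infty$. With (10), we obtain
$$
\sum_x[V_x(w)-V_x(w-u)]\le CL^d(k/L^d)^{1-1/(2d)}. \tag{11}
$$

Now take $u=\chi q$, where $q=\max(w-t,0)$ or $q=\min(w+t,0)$. The cutoff $\chi$ has values in $[0,1]$ and changes by at most $\rho$ along a link. Both $q$ and $w-q$ are nondecreasing functions of $w$, so $V_x(w)=V_x(q)+V_x(w-q)$. Sublinearity then gives
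$$
V_x(w)-V_x(w-\chi q)\ge\chi(x)V_x(q)-2\rho\max_{y\sim x}|q(y)|.
$$
The last term is needed only near the support of $\chi$.

Insert this in (11). On each odd coset of $2\mathbb Z^d$, apply the discrete Sobolev inequality $\|u\|_{d/(d-1)}\le C\|\nabla u\|_1$. Hölder's inequality then yields
$$
\sum|\chi q|\le Ck^{1/d}\Big[\rho\,{\sum}'|q|+L^d(k/L^d)^{1-1/(2d)}\Big], \tag{12}
$$
where the primed sum runs over odd sites within distance two of the support of $\chi$.

Fix $\delta>0$. Let $q_n$ correspond to the level $t_n=\delta L(1-2^{-n})$, and put
$$
L_n=L+\frac L{n+1},\qquad \varepsilon_n=L^{-d-1}\sum_{y\in\Lambda_{L_n}\ \rm odd}|q_n(y)|.
$$
For large $L$ and $n\le\log_2L+1$, choose $\chi$ equal to one on $\Lambda_{L_{n+1}}$ and supported in $\Lambda_{L_n-2}$, with $\rho\le C(n+2)^2/L$. For $u=\chi q_{n+1}$ we have $k/L^d\le2^{n+1}\varepsilon_n/\delta$. As long as $\varepsilon_n\le1$, Eq. (12) gives
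$$
\varepsilon_{n+1}\le C_\delta4^n\varepsilon_n^{1+1/(2d)}.
$$
By (9), with probability tending to one, $\varepsilon_0$ is so small that induction gives $\varepsilon_n\le4^{-2dn}\varepsilon_0$. At $n=\lceil\log_2L\rceil$ this forces $|q_n|\le1$ on $\Lambda_L$. Hence $|w|\le\delta L+1$ at the odd sites of $\Lambda_L$. ∎

## IV. The thermodynamic limit

Let $X$ be the even sites of $\Lambda_L$. For a function $p$ on $X\cup X^+$, define
$$
E_\lambda(p)=\tfrac12\ln\det\big(A_Xe^{2p}A_X^\dagger+\lambda^2e^{2p}\big)-N\sum_{x\in X}\bar p(x). \tag{13}
$$
Adding a constant to $p$ leaves this unchanged. Directly from the definitions,
$$
E_\lambda(p)=E_0(p)+\Delta_\lambda((A_p)_X),\qquad E_0(b\cdot x)=|X|f_{\Lambda_L}(b). \tag{14}
$$
Averaging the logarithms of the $2d$ triangular minors of Sec. II shows that $E_0\ge0$.

A maximal minor of $A_X$ omits only $O(L^{d-1})$ columns. All but $O(L^{d-1})$ of its weights $e^{p(y)}$ therefore cancel against the last term of (13). Consequently,
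$$
|E_0(p)-E_0(p')|\le CL^{d-1}\max|p-p'|. \tag{15}
$$
By Lemma 2, a potential of slope $a$ thus has $E_0(h)/|X|\to f(a)$ in probability.

Let $\mathcal F=\{b:f(b)=f(0)\}$ be the set of minima of $f$. It is convex, and it is compact by (2).

**Lemma 3.** *For every $b$, we have $2R^{-d}\langle\ln|\det A(b)|\rangle\to f(b)$. If $b$ is an extreme point of $\mathcal F$, then every potential for $b$ has slope $a=b$ almost surely.*

*Proof.* Let $v_R$ be the mean of $\langle V_x(h)\rangle$ over the even sites of the torus. Pass to a subsequence along which $(U,h)$ converges and $v_R\to v'$. Let $v$ be the same mean for the limiting potential.

Pack the torus with translates of $\Lambda_L$ spaced by $2L+4$, so that rows in different cubes are orthogonal. Take $\lambda=1/L$. Each uncovered row multiplies $\det(A_hA_h^\dagger+\lambda^2)$ by at least $\lambda^2$. The regularized logarithmic determinant of one cube is bounded and continuous, so its mean converges. It is at least
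$$
\ln\mathrm{vol}(A_h)_X=E_0(h)-N\sum_XV_x(h).
$$
Using (7) to remove the regulator on the torus, we find
$$
\liminf_R\frac{2}{R^d}\langle\ln|\det A_h|\rangle
\ge\frac{\big\langle E_0(h)-N\sum_XV_x(h)\big\rangle}{|X|}-CL^{-\alpha}-C\frac{\ln L}{L}.
$$
Let $L\to\infty$. Fatou's lemma and (8) give
$$
\liminf_R2R^{-d}\langle\ln|\det A(b)|\rangle\ge\langle f(a)\rangle+N(v'-v). \tag{16}
$$

For a unit lattice vector $e$ and even $x$, the difference $h(x)-h(x+e)$ is nonnegative. Its expectation, averaged over even sites, is $v_R-b\cdot e$ on the torus. In the limit it is $v-\langle a\rangle\cdot e$, by the periodicity in Lemma 2. Fatou's lemma, applied for each $e$, gives $v'-v\ge|b-\langle a\rangle|_\infty$.

Combining (3), (16), Jensen's inequality and the Lipschitz bound, we obtain
$$
f(b)\ge\liminf_R2R^{-d}\langle\ln|\det A(b)|\rangle\ge\langle f(a)\rangle+N|b-\langle a\rangle|_\infty\ge f(b).
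$$
Every subsequence contains one of the kind used here, so the first assertion follows.

If $b\in\mathcal F$, the same chain forces $a\in\mathcal F$ almost surely and $\langle a\rangle=b$. At an extreme point this means $a=b$. ∎

By (1), the limit in part (a) exists and equals $f(\mu e_d)$.

## V. Zero density and localization

Let $\mathcal B_L^\eta$ be the event that some quark field $\psi$ on $\Lambda_{3L+1}$ satisfies
$$
|D\psi|\le\eta\ \text{ on }\Lambda_{3L},\qquad
\max_{\Lambda_L}|\psi|=\max_{\Lambda_{3L+1}}|\psi|=1.
$$
Outside $\mathcal B_L^0$, no nonzero solution of the massless Dirac equation attains its maximum in the middle of the cube. This is the form of localization that we need.

**Lemma 4.** *If $f(\mu e_d)=f(0)$ for some $\mu\ne0$, then $P(\mathcal B_L^0)\to0$ as $L\to\infty$.*

*Proof.* We begin with a contraction inequality of the kind familiar from Dirichlet forms [19]. Up to a linear term, $E_\lambda(p)$ is the logarithm of the volume of the matrix $(A_X,\ \lambda\mathbf 1)\,e^p$. It is therefore convex in $p$. If $\Pi$ is the orthogonal projection onto the row space of this matrix, then
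$$
\frac{\partial^2E_\lambda}{\partial p(x)\,\partial p(y)}=-2\|\Pi_{xy}\|^2\le0\qquad(x\ne y).
$$

Fix a function $s$, and put $J(g)=E_\lambda(s+g)+E_\lambda(s-g)$. Its mixed derivatives are also nonpositive, so
$$
J(\max(g,g'))+J(\min(g,g'))\le J(g)+J(g').
$$
Since $J$ is even, the choice $g'=-g$ gives $J(|g|)\le J(g)$. Adding a constant to $g$ does not change $J$.

Let $\zeta(t)=\mathrm{dist}(t,2\ell\mathbb Z)$. On any bounded interval, $\zeta$ is a finite composition of shifts, sign changes and absolute values. Hence, for every real $\theta$,
$$
J(\zeta(g+\theta))\le J(g). \tag{17}
$$

By hypothesis and symmetry, $\mathcal F$ contains all the points $\pm\mu e_\nu$. So it has linearly independent extreme points $b_1,\dots,b_d$, and the points $-b_i$ are extreme too. Choose $\gamma>0$ such that
$$
d^{-1}\sum_i|b_i\cdot x|\ge\gamma|x|_\infty\quad\text{for all }x.
$$
A joint weak limit gives potentials $h_i^\pm$ for $\pm b_i$ over the same gauge field. By Lemma 3, their slopes are $\pm b_i$.

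Fix a large $L$, and set
$$
\ell=6L\max_i|b_i|_1,\qquad \delta=\gamma/12,\qquad \lambda=e^{-\gamma L/4}.
$$
Put $s_i=(h_i^++h_i^-)/2$ and $g_i=(h_i^+-h_i^-)/2$. For $\theta\in[0,2\ell]^d$ define
$$
p^\pm=\frac1d\sum_i\big[s_i\pm\zeta(g_i+\theta_i)\big].
$$

We use the functional (13) on a much larger cube $\Lambda_M$, with even sites $X$. Convexity and (17) give
$$
E_\lambda(p^+)+E_\lambda(p^-)\le\frac1d\sum_i\big[E_\lambda(h_i^+)+E_\lambda(h_i^-)\big].
$$
Let $M\to\infty$ with $L$ fixed. By Lemma 2, $\max|p^\pm|=o(M)$ in probability, uniformly in $\theta$. By (15), every function in the last inequality has $E_0/|X|\to f(0)$. The terms $E_0$ therefore cancel to leading order, and (14) leaves
$$
\Delta_\lambda((A_{p^-})_X)\le\frac1d\sum_{i,\pm}\Delta_\lambda((A_{h_i^\pm})_X)+o(M^d). \tag{18}
$$
The error is small in probability, uniformly in $\theta$. By (7), the sum on the right has mean at most $CM^d\lambda^\alpha$.

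We now show that a solution with an interior maximum contributes to the left side. Let $\mathcal E$ be the event that some $\psi$, supported on the even sites of $\Lambda_{3L}$, satisfies
$$
D\psi=0\ \text{ on }\Lambda_{3L-1},\qquad|\psi|\le1,\qquad|\psi(x_0)|=1\ \text{ for some }x_0\in\Lambda_{2L}.
$$
The Dirac equation does not mix the two parities. Hence $\mathcal B_L^0$ is contained in the union of $\mathcal E$ and its translate by $e_1$, and $P(\mathcal B_L^0)\le2P(\mathcal E)$.

Let $\mathcal G$ be the event that
$$
|h_i^\pm(x)-h_i^\pm(0)\mp b_i\cdot x|\le\delta L
$$
on $\Lambda_{3L+1}$, for all $i$ and both signs. By Lemma 2, its probability tends to one.

Suppose that $\mathcal E\cap\mathcal G$ occurs. A fraction $(\delta L/\ell)^d$ of all $\theta$ satisfies $\zeta(g_i(x_0)+\theta_i)\le\delta L$ for every $i$. This fraction does not depend on $L$.

Every site $y$ in the support of $A^\dagger\psi$ has $L\le|y-x_0|_\infty\le6L$, so $|b_i\cdot(y-x_0)|\le\ell$. For the values of $\theta$ just selected,
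$$
\zeta(g_i(y)+\theta_i)\ge|b_i\cdot(y-x_0)|-3\delta L,\qquad|s_i(y)-s_i(x_0)|\le2\delta L.
$$
It follows that
$$
p^-(y)-p^-(x_0)\le-\gamma L+6\delta L=-\gamma L/2.
$$
For large $L$, the vector $\varphi=e^{p^-}\psi$ therefore satisfies
$$
\|A_{p^-}^\dagger\varphi\|=\|e^{p^-}A^\dagger\psi\|\le CL^{d/2}e^{-\gamma L/2}\|\varphi\|\le\lambda\|\varphi\|.
$$

Repeat this in the translates of $\Lambda_{3L+1}$ by $8L\mathbb Z^d$ that lie in $\Lambda_M$. Let $\mathcal N$ count those in which the translated event $\mathcal E\cap\mathcal G$ occurs. The resulting vectors have disjoint supports, and so do their images. Each thus supplies a singular value at most $\lambda$, which adds at least $\frac12\ln2$ to $\Delta_\lambda$.

The average over $\theta$ of the left side of (18) is consequently at least $c\mathcal N$. Since $\mathcal N/M^d$ is bounded, we may truncate the error in (18), take expectations, and let $M\to\infty$. The result is
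$$
\mathrm{Prob}(\mathcal E\cap\mathcal G)\le CL^de^{-\alpha\gamma L/4}.
$$
Hence $P(\mathcal E)\to0$. ∎

## VI. The odd torus and the vanishing of the onset

Now let $N$ be odd. We show that the conclusion of Lemma 4 is impossible. The argument is in the spirit of Lieb, Schultz and Mattis [20].

We use the local lemma in the following form [21]. Consider finitely many events, each with at most $k$ designated neighbors. Suppose that each has probability at most $1/(4k)$ conditionally on the failure of any set of its non-neighbors. Then with positive probability all the events fail.

Assume that $P(\mathcal B_L^0)\to0$, and put $k=25^d$. By compactness, the events $\mathcal B_L^\eta$ decrease to $\mathcal B_L^0$ as $\eta\to0$. Using (M) at scale $4L$, we can choose first $L$ and then $\eta>0$ so that
$$
\mathrm{Prob}(\mathcal B_L^\eta\mid\text{any values of the links outside }\Lambda_{8L})\le1/(4k).
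$$

Consider the Wilson measure on a torus of large **odd** side $R$. Choose a maximal set of centers whose mutual distances, in the maximum norm, exceed $L$. The translates of $\Lambda_L$ to these centers cover the torus. Call two centers neighbors if their distance is at most $12L$. Each center then has at most $k$ neighbors, and the events of its non-neighbors depend only on links outside its translate of $\Lambda_{8L}$.

The local lemma provides a gauge field $U$ for which $\mathcal B_L^\eta$ fails at every center.

The staggered signs are not periodic on this torus. However, $\omega=-e^{i\pi/R}$ satisfies $\omega^R=1$, so we can define
$$
D^\theta_{x,x+e_\nu}=e^{i\theta}\omega^{x_1+\dots+x_{\nu-1}}U_{x,x+e_\nu},\qquad D^\theta_{yx}=-(D^\theta_{xy})^\dagger.
$$
The Hermitian matrix $iD^\theta$ has odd dimension $NR^d$, and $D^\pi=-D^0$. Its real determinant must therefore vanish at some $\theta\in[0,\pi]$. Let $\psi$ be a zero mode with $\max|\psi|=1$.

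Move the origin to a center within distance $L$ of a maximum of $|\psi|$. On $\Lambda_{3L+1}$, a gauge transformation by phases removes the constant phase in each direction. The matrix $D^\theta$ then differs from the staggered matrix by $O(L/R)$ per link. For large $R$, the transformed $\psi$ shows that $\mathcal B_L^\eta$ occurs at this center. This contradicts the choice of $U$.

By Lemma 4, $f(\mu e_d)>f(0)$ for all $\mu\ne0$. Convexity bounds both one-sided derivatives at $\mu>0$ from below by $[f(\mu e_d)-f(0)]/\mu$. This proves part (a).

## VII. The eigenvalues and small quark masses

The packing argument of Sec. II also gives
$$
F(m,\mu)\le|\Lambda_L|^{-1}\big\langle\ln\mathrm{vol}\,(m+D(\mu e_d))_{\Lambda_L}\big\rangle+C/L. \tag{19}
$$
The triangular minors show that this volume is at least one, so its mean logarithm is continuous in $m$. At $m=0$ it factors into contributions of the even and odd rows. Letting $m\to0$ and then $L\to\infty$, we get
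$$
\limsup_{m\to0}F(m,0)\le F(0,0). \tag{20}
$$

Fix $\mu>0$, and let $\rho_R$ be the mean eigenvalue distribution of $D(\mu e_d)$ per site. At $\mu=0$ the corresponding measures converge, by moments, to a measure $\rho_0$ on the imaginary axis. The traces of the powers of $D(\mu e_d)$ below the $R$-th do not depend on $\mu$.

If a subsequential limit of $\rho_R$ were supported on the imaginary axis, it would therefore equal $\rho_0$. For every $m>0$ we would then have
$$
F(0,\mu)\le\tfrac12\int\ln(m^2+|z|^2)\,d\rho_0=F(m,0).
$$
This contradicts (20) and part (a). Part (b) follows by compactness.

For part (c), note that
$$
F_R(0,\mu)-F_R(m,\mu)\le\int\Big(-\ln\Big|1-\frac m{|z|}\Big|\Big)_+d\rho_R(z).
$$
The mean of the integrand over $m\in(0,\epsilon)$ is at most $C\min(1,\epsilon/|z|)$. The spectrum is bounded, and $F_R(0,\mu)$ is bounded below for large $R$. Thus $\rho_R(|z|\le\sqrt\epsilon)\le C/\ln(1/\epsilon)$. Fatou's lemma gives
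$$
\frac1\epsilon\int_0^\epsilon\big(F(0,\mu)-F(m,\mu)\big)_+\,dm\le\frac C{\ln(1/\epsilon)}.
$$
If $m$ is small and $\mu_c(m)>\mu$, then by (20) the integrand exceeds $\frac12[F(0,\mu)-F(0,0)]$. This bounds the exceptional set as claimed.

It remains to prove $m_\pi\le2\mu_c$, the inequality expected from [5,6]. Let $m>0$ and $0<2\mu<m_\pi(m)$. Put $G_\mu(y,x)=e^{\mu(x_d-y_d)}G(y,x)$ and $\Lambda=\Lambda_L$, and consider
$$
S=(G_\mu)_{\Lambda\Lambda}\,(m+D(\mu e_d))_\Lambda .
$$
The columns of $S$ in $\Lambda_{L-1}$ are columns of the identity. Its other nonzero columns form a matrix $Z$ of rank $O(L^{d-1})$. The definition of $m_\pi$ gives $\langle\|Z\|^2\rangle\le CL^d$. Since $SS^\dagger\le1+ZZ^\dagger$,
$$
\big\langle\ln|\det G_{\Lambda\Lambda}|+\ln\mathrm{vol}\,(m+D(\mu e_d))_\Lambda\big\rangle
=\langle\ln\mathrm{vol}\,S\rangle\le CL^{d-1}\ln L.
$$

The product $G_{\Lambda\Lambda}(m+D)_{\Lambda\Lambda}$ differs from the identity by rank $O(L^{d-1})$. Both factors are bounded operators whose Hermitian parts are at least $c(m)>0$. So the logarithm of the modulus of its determinant is $O(L^{d-1})$. Convergence of moments then gives
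$$
-|\Lambda|^{-1}\langle\ln|\det G_{\Lambda\Lambda}|\rangle\to F(m,0).
$$
By (19), $F(m,\mu)\le F(m,0)$. Hence $\mu_c(m)\ge m_\pi(m)/2$, and the theorem is proved. ∎

## VIII. Conclusions

The result $\mu_c=0$ of the random matrix model [4] holds in four-dimensional $SU(3)$ lattice gauge theory with massless quenched staggered quarks, for $|\beta|<1/18$. At sufficiently small $\beta$ this theory confines [22]. In that regime, therefore, neither confinement nor the thermodynamic limit removes the early onset. The same conclusion holds at any other coupling where (M) is valid. The proof does not assume that chiral symmetry is spontaneously broken.

For $U(N)$ the failure of the naive replica limit is especially clear. Multiplying the temporal links by $e^{i\theta}$ preserves the gauge measure and shifts $\mu$ by $i\theta$. So $\langle\det^n(m+D(\mu e_d))\rangle$ is independent of $\mu$ for every positive integer $n$. Yet for odd $N$, under (M), the massless quenched density is positive at every $\mu>0$.

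Several questions remain open. The argument gives no rate, so we obtain neither $\mu_c\sim\sqrt m$ nor the equality $\mu_c=m_\pi/2$. It does not remove the exceptional masses in part (c), and it does not show that the chiral condensate vanishes at $\mu>0$. For even $N$, Lemma 4 still shows that a positive threshold would require localization, but the parity obstruction is absent. Finally, condition (M) has not been proved for four-dimensional $SU(3)$ at weak coupling, where it is a form of the mass gap problem.
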